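# An Arrow-type theorem for stable selection and the size of randomized stable sample compression

Claude

*Autonomous unpublished manuscript*

**Abstract** A data-driven rule is stable if a few data points fix its output, so that any of the others can be deleted without effect. Stability yields optimal generalization bounds in learning and excludes spoiler effects in model selection. This paper shows that a stable rule resting on $k$ data points can be forced to disregard all but $k$ of the $m$ criteria by which the data are ordered. This holds even if the rule is randomized and reads numerical scores. Two problems are settled as a result. First, stable selection of a Condorcet winning set of models needs exactly $\lceil m/2\rceil$ models in the worst case, whereas five suffice without stability. Second, randomization does not make stable sample compression polynomial in the VC dimension. For decision stumps on $m$ features, whose VC dimension is $O(\log m)$, every randomized stable scheme of size $k$ has worst-case success probability at most $k(2k+1)/m$.

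**Keywords** sample compression · stability · randomized learning · multi-criteria model selection · Condorcet winning sets

## 1 Introduction

Many learning algorithms return a predictor that is determined by a small part of the training set. Sample compression turns this fact into a guarantee of generalization [12]. Every class of VC dimension $d$ can be compressed to a size that depends only on $d$ [21], and it is now known that this size can be polynomial in $d$ [7].

A compression scheme is *stable* when deleting examples that it did not retain leaves its output unchanged. Stability removes a logarithmic factor from the risk bound [4,17], supports the certificates of scenario theory [8,14], and gives sharp bounds for learning with chain-of-thought supervision [18]. Its cost has only recently become visible. Stable schemes may need $\Omega(d^2)$ examples [19,25], and an exponential separation from unrestricted compression is announced in [26]. We know [26] only by its title, and we claim no novelty for the existence of an exponential gap for deterministic schemes.

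A lower bound for deterministic schemes does not cover a scheme that draws a random seed, because the hard sample may depend on the seed. Randomized stable schemes were introduced in [10] to analyze boosting. Randomization is a real resource here: it gives every VC class a stable scheme of size $O(d\log n)$ on samples of size $n$. This leaves open whether randomized stable schemes can have size polynomial in $d$ and independent of $n$, as unrestricted schemes do.

The same notion of stability arises when models are compared on several tasks. Removing a losing model should not change which models are selected. Arrow's theorem [2] limits the extent to which a ranking can behave in this way, a point developed for benchmarks in [24]. One remedy is to report a shortlist. Stable set-valued rules that respect majorities exist, but they may return large sets [5,6]. There are also very short lists that no other candidate beats on a majority of the criteria, called Condorcet winning sets [9,11,20,22], but their constructions are not stable. These results leave open whether a shortlist can be both short and stable.

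This article answers both questions in the negative. For shortlists we determine the optimal size exactly, at every majority threshold and every success probability. No stable rule improves on taking one champion per criterion. For compression we prove a lower bound of order $\sqrt m$ for decision stumps on $m$ features. It allows arbitrary classifiers, shared randomness, a size bound that holds only in expectation, and any constant probability of success. Under the stronger of the two usual forms of stability, we also show that deterministic schemes of size $k$ already fail on datasets of at most $3k$ points.

The new ingredient is a dataset in which the criteria are coupled by a single budget per point. Any $k$ points are then subject to only $k$ linear constraints, and values that these constraints do not fix can slide in two opposite directions. We arrange for the dataset to become denser in both directions, which defeats random sampling as well as deterministic choice. The other tools have precedents. Ramsey's theorem is used to make a randomized algorithm depend only on order, as in [1]. Splitting a probability according to which part of the data carries the decision, and then using symmetry, is the counting argument of scenario theory; see [14] for one dataset and [15] for several.

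### Structure of the paper

Section 2 defines stable schemes and the two problems. Section 3 treats shortlists. Section 4 treats sample compression and then examines the role of the dataset size in both problems. Section 5 lists what remains open. The proofs are in the Appendix.

### Mathematical notation

We write $[m]=\{1,\dots,m\}$ and denote the all-ones vector by $\mathbf 1$. Logarithms are in base two. A *rescaling* is a map that applies a strictly increasing function to each coordinate of $\mathbb R^m$ and leaves labels unchanged. It need only be defined on the finitely many values under discussion. The symbols $\mathbb P$ and $\mathbb E$ refer to the seed of a scheme.

## 2 Problem formulation and key definitions

### 2.1 Mathematical setup

A data point is a pair $(x,y)$, where $x\in\mathbb R^m$ collects the scores on $m$ criteria and $y$ belongs to a finite label set. A *dataset* is a finite set of data points. Each problem specifies which datasets are *admissible*. In both of our problems, admissibility is preserved by subsets and by rescalings.

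A *scheme* draws a seed from a distribution that does not depend on the data. Given the seed, it assigns to every admissible dataset $S$ a decision $\mathcal M(S)$ and a *support set* $\mathcal K(S)\subseteq S$. The seed is omitted from the notation, and all events considered below are assumed measurable.

**Assumption 1 (Stability)** For every seed and every admissible $S$,
$$\mathcal K(S)\subseteq T\subseteq S\quad\Longrightarrow\quad \mathcal M(T)=\mathcal M(S).\tag{1}$$

For a fixed seed, this is the definition used in [17,18]. The seed is available when the decision is reconstructed from $\mathcal K(S)$, and it is not counted in the size. Schemes that read sequences are included, by presenting each dataset in a fixed order.

**Definition 1 (Complexity)** The complexity of a scheme is $\sup_S\mathbb E|\mathcal K(S)|$, with the supremum taken over admissible datasets.

**Remark 1** Stability can also be stated in distribution, as is done in [10]. Suppose that the compressed message $\mu$ ranges over a countable set and has law $p_S$. Suppose also that, for $T\subseteq S$, the law $p_T$ is $p_S$ conditioned on the message using only points of $T$, whenever that event has positive probability. Such a scheme fits Assumption 1. Take independent unit exponential variables $E_\mu$ as the seed, and send the message that minimizes $E_\mu/p_S(\mu)$. This message has law $p_S$, and it remains the minimizer for every $T\subseteq S$ that contains its points.

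### 2.2 The selection and compression problems

In the first problem there is a single label, which we omit. Every dataset is admissible, and its points are candidates, such as models evaluated on $m$ tasks. The decision is a shortlist $\mathcal M(S)\subseteq S$.

**Definition 2 (Undominated shortlist)** For a candidate $x$ and a set $W$, let
$$b(x,W)=\big|\{i\in[m]:\ x_i>w_i\text{ for all }w\in W\}\big|.$$
Given $\alpha\in(0,1)$, a shortlist $W\subseteq S$ is *$\alpha$-undominated* if $b(x,W)\le\alpha m$ for all $x\in S$. For $\alpha=1/2$, it is a *Condorcet winning set*.

The natural case is $\mathcal K=\mathcal M$, in which (1) says that rejected candidates are irrelevant. We also allow the support set to contain further candidates as witnesses.

In the second problem the labels are $\pm1$. A *decision stump* is a classifier that outputs $+1$ exactly when $x_i\ge\theta$, for some $i\in[m]$ and $\theta\in\mathbb R\cup\{+\infty\}$. A dataset is admissible if some stump labels it correctly.

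**Definition 3 (Successful compression)** The decision $\mathcal M(S)$ is an arbitrary function $\mathbb R^m\to\{-1,+1\}$. The scheme *succeeds* on $S$ if $\mathcal M(S)(x)=y$ for all $(x,y)\in S$.

## 3 Shortlist selection

We first describe the rule that handles the criteria one at a time, and recall how much can be gained over it without stability. We then show that stability removes this gain entirely.

### 3.1 Separate treatment of the criteria

Fix $k\le m$. For each of the first $k$ criteria, select a candidate with the highest score, breaking ties by a fixed order. This rule is stable with $\mathcal K=\mathcal M$, and it guarantees
$$b(x,\mathcal M(S))\le m-k\qquad\text{for all }x\in S.\tag{2}$$
Each selected candidate takes care of one criterion. Much better guarantees are known when candidates are chosen to serve many criteria at once.

**Theorem 1 ([20,22]; see also [9])** For every dataset and every $k\ge1$, there is a shortlist $W$ of at most $k$ candidates with $b(x,W)\le 16m/k$ for all candidates $x$. Every dataset has a Condorcet winning set of at most five candidates.

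Theorem 1 is used only for comparison.

### 3.2 Joint treatment of the criteria

The next theorem is our first main result. It assumes nothing beyond stability. In particular, the rule may depend on the numerical scores in any way.

**Theorem 2** Let $m\ge1$ and $\varepsilon>0$. For every shortlisting scheme satisfying Assumption 1, there are a dataset $S$ and a candidate $x^\star\in S$ such that
$$\mathbb P\big\{\,b(x^\star,\mathcal M(S))\ge m-|\mathcal K(S)|\,\big\}\ge1-\varepsilon.\tag{3}$$

Neither $S$ nor $x^\star$ depends on the seed. Thus one fixed candidate beats the whole shortlist on all but at most $|\mathcal K(S)|$ criteria. The exceptional criteria play the part of Arrow's dictator. Together with (2), this gives the exact complexity of the problem.

**Corollary 1** Let $\alpha\in(0,1)$ and $p\in(0,1]$. Consider the stable schemes that return an $\alpha$-undominated shortlist with probability at least $p$ on every dataset. Their least complexity is
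$$p\,\big(m-\lfloor\alpha m\rfloor\big).$$
For Condorcet winning sets and $p=1$, it is $\lceil m/2\rceil$.

The idea of the proof is as follows. After a rescaling, the scheme treats datasets with the same order pattern almost identically. Take candidates whose scores are nonnegative and have bounded sum. If $k$ candidates score highly on more than $k$ criteria, some of these scores can be raised and others lowered without changing any of the $k$ sums. The same is true with the directions reversed.

A slight downward correction makes both moves *decrease* the sum of every candidate that moves. We put far more candidates at smaller sums. The original configuration then lies in the middle of a long sequence of copies of itself, and by symmetry it is unlikely to be the only copy that carries the decision. Hence the shortlist scores highly on at most $k$ criteria. A candidate with moderate scores throughout beats it on all the others.

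## 4 Sample compression

We now pass from selecting candidates to learning a classifier. The criteria become the features on which a stump may split.

### 4.1 Compression by examining the features in turn

Stumps realize at most $m(s+1)$ labelings of $s$ points. Their VC dimension $d$ therefore satisfies
$$m\ge 2^d/(d+1),\tag{4}$$
so $d=O(\log m)$. Without stability, it is enough to retain the index of a separating feature and the lowest positive example on that feature. This takes one example and $\lceil\log m\rceil$ bits.

To obtain stability, use the first separating feature. For that feature and every earlier one, retain the lowest positive and the highest negative example, with ties broken by a fixed order. The retained pairs prevent an earlier feature from becoming separating after a deletion. This scheme has complexity at most $2m$.

### 4.2 A lower bound for randomized schemes

A scheme could try to avoid these pairs by voting over many features, by choosing features at random, or by sampling examples. Our second main result covers all such strategies.

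**Theorem 3** Let $m\ge1$ and $k\ge0$ be integers, and let $\varepsilon>0$. For every scheme for decision stumps satisfying Assumption 1, there is an admissible dataset $S$ such that
$$\mathbb P\big\{|\mathcal K(S)|\le k\text{ and the scheme succeeds on }S\big\}\le\frac{k(2k+1)}{m}+\varepsilon.\tag{5}$$

For $k=1$, guessing the feature succeeds with probability at least $1/m$. Thus, for fixed $k$, the order of (5) in $m$ is optimal.

**Corollary 2** A stable scheme for decision stumps that succeeds with probability at least $p>0$ on every admissible dataset has complexity at least
$$\frac{p^{3/2}\sqrt m}{5}\ \ge\ \frac{p^{3/2}\,2^{d/2}}{5\sqrt{d+1}}.$$

The bound in terms of $m$ passes to every class that contains stumps, including sparse halfspaces and decision trees.

**Remark 2 (Finite classes and average-case hardness)** The proof of Theorem 3 uses only scores in $[n_0]$, where $n_0$ depends on $m$ and $\varepsilon$ alone. The result therefore holds for a finite class. On this finite domain, the minimax theorem gives one distribution over admissible datasets under which the bound in (5) holds for every deterministic stable scheme.

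### 4.3 Dependence on the dataset size

Theorems 2 and 3 place no limit on the size of the dataset. With such a limit, deterministic and randomized schemes behave very differently. For the deterministic statement we use a stronger form of stability, which corresponds to the preference property of [8]. It coincides with Assumption 1 when $\mathcal K=\mathcal M$.

**Assumption 2 (Strong stability)** In addition to (1), $\mathcal K(T)=\mathcal K(S)$ whenever $\mathcal K(S)\subseteq T\subseteq S$.

**Proposition 1** Let $k\ge1$. Suppose that a deterministic scheme is defined on the admissible datasets with at most $3k$ points, satisfies Assumption 2, and has $|\mathcal K|\le k$. Then it extends to all admissible datasets with the same two properties.

This resembles the fact that a Boolean function of low sensitivity is determined by its values on a small ball [16]. It transfers our lower bounds to small datasets.

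**Corollary 3** Let $k\ge1$, and consider a deterministic scheme satisfying Assumption 2 on the admissible datasets with at most $3k$ points.

1. For shortlists, if $|\mathcal K|\le k$, then some dataset $S$ with at most $k+1$ points contains a candidate $x$ with $b(x,\mathcal M(S))\ge m-k$.
2. For stumps, if $k(2k+1)<m$, then on some admissible dataset with at most $3k$ points, more than $k$ points are retained or misclassified.

Randomization escapes Corollary 3. The second part of the next proposition is boosting by resampling [10,13], written with a common seed.

**Proposition 2** There are randomized schemes satisfying Assumption 2 with the following properties.

1. Given $\alpha\in(0,1)$, the scheme always returns an $\alpha$-undominated shortlist, and $\mathbb E|\mathcal K(S)|\le\lceil2/\alpha\rceil(\log|S|+3)$ for nonempty $S$.
2. Given a class of VC dimension $d\ge1$, an integer $n\ge2$ and $\beta\in(0,1)$, the scheme retains $O(d\log(n/\beta))$ examples. It succeeds with probability at least $1-\beta$ on every dataset of at most $n$ points that the class can label correctly.

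Table 1 collects the bounds. Its two middle rows show why the randomized case needs a separate argument.

**Table 1** Number of retained points. The entry $O(d\log n)$ allows failure probability $1/n$.

| Scheme | Condorcet winning sets | Decision stumps |
|---|---|---|
| No stability | at most $5$ | $1$, plus $\lceil\log m\rceil$ bits |
| Deterministic, strongly stable, at most $n$ points | $\Theta(\min\{n,m\})$ | $\Omega(\min\{n,\sqrt m\})$ |
| Randomized, stable, at most $n$ points | $O(\log n)$ | $O(d\log n)$ |
| Randomized, stable, any number of points | exactly $\lceil m/2\rceil$ | between $\sqrt m/5$ and $2m$ |

## 5 Conclusions

A stable scheme needs one retained point for each criterion that it protects, with or without randomization. This determines the complexity of stable shortlists. It also shows that randomized stable compression can require size exponential in the VC dimension, already for decision stumps.

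Two quantitative questions remain. For stumps, there is a gap between $\sqrt m$ and $m$. Moreover, our hard datasets for randomized schemes are very large, and we have not shown that the logarithmic growth in Proposition 2 is optimal.

## A Proof of Theorem 2

Sections A.1–A.3 apply to both problems. A shortlist is identified with its $\pm1$-valued indicator function. Throughout, $m$ and $\varepsilon$ are fixed.

### A.1 Reduction to order patterns

**Lemma 1** Let $G\subset\mathbb R$ be finite and let $\eta>0$. There is $n_0=n_0(m,|G|,\eta)$ such that every scheme admits a rescaling $\psi:G^m\to[n_0]^m$ with the following property.

Take admissible datasets $T_1,T_2,\dots$ and points $x^1,x^2,\dots$, finitely many of each, with coordinates in $G$. Apply to all of them a common rescaling with values in $G$. Then the joint law of the variables
$$\mathbb 1\{\mathcal M(\psi T_a)=\mathcal M(\psi T_b)\}\quad\text{and}\quad\mathcal M(\psi T_a)(\psi x^b)\tag{6}$$
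changes by at most $\eta$ in total variation.

*Proof* Let $g=|G|$. Split any set of $mg$ integers into $m$ consecutive groups of size $g$. These groups define a rescaling of $G^m$. Record all the variables (6) for this rescaling, over all admissible datasets and all points in $G^m$. The record takes values in a fixed finite set.

Partition the simplex of laws on that set into finitely many pieces of total variation diameter at most $\eta$. Color the $mg$ integers by the piece that contains the law of their record. By Ramsey's theorem [23], for $n_0$ large enough there are $2mg$ integers in $[n_0]$ all of whose $mg$-subsets have the same color. Split them into consecutive groups $Z_1,\dots,Z_m$ of size $2g$. Let $\psi_i$ map $G$ increasingly onto the lower half of $Z_i$.

Now let $G_i,G_i'\subseteq G$ have equal size for each $i$. Complete both $\psi_i(G_i)$ and $\psi_i(G_i')$ to sets of size $g$ using the upper half of $Z_i$. The two resulting $mg$-sets have the same color, and the original values are the initial elements of each group. Restricting the two records to these elements proves the claim. ∎

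### A.2 The datasets

Choose an integer $V\ge1$ with the following property. Whenever a column of a $0/1$ matrix with at most $m$ rows and $m^2$ columns lies in the span of the other columns, some integer linear relation among the columns involves it and has coefficients of absolute value at most $V$. Such a $V$ exists because there are finitely many matrices. Set
$$\Gamma=3\big(V(m+2)+1\big),\quad L=(m+2)\Gamma^{m^2},\quad B=m(2L+1),\quad N=3B.$$

The *depth* of an integer $u\in\{0,\dots,N\}$ is $\operatorname{dep}(u)=\min\{u,N-u\}$. A *site* is a pair $(a,y)$ with $a\in\{0,\dots,N\}^m$ and
$$t(a):=\sum_{i=1}^m\operatorname{dep}(a_i)\le B.\tag{7}$$
Each coordinate of a site is either *low* (at most $B$) or *high* (at least $2B$). The *pattern* of a site consists of its label and its set of high coordinates.

Let $J$ be the number of sets of fewer than $m$ sites, and put
$$r=\lceil2Jm^2/\varepsilon\rceil,\qquad R=2rL.$$
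Two further parameters, an even integer $q\ge2$ and a number $0<\eta\le1/r$, will be specified later. None of the constants above depends on them.

The *cloud* of a site $(a,y)$ consists of the points $(x,y)$ with
$$x_i\in[a_i,a_i+\tfrac12)\cap\frac{\mathbb Z}{qR^{B-t(a)}},\qquad i\in[m].\tag{8}$$
Decreasing $t(a)$ by one therefore refines the grid by the factor $R$. For a set $A$ of sites, $C(A)$ is the union of their clouds. For a set $\Pi$ of patterns, $\Omega(\Pi)$ is the union of the clouds of all sites with pattern in $\Pi$. A dataset *occupies the cell* $(i,u)$ if one of its points has $x_i\in[u,u+1)$.

Apply Lemma 1 with $G$ equal to the set of multiples of $1/(qR^B)$ in $[0,N+1)$. From now on we identify points and datasets with their images under $\psi$. This preserves admissibility and all comparisons of scores.

### A.3 Sliding a support set

**Lemma 2** For every set $A$ of fewer than $m$ sites, there are a set $D(A)\subseteq[m]$ with $|D(A)|\le|A|$ and at most $m^2$ sequences of datasets $(T_{-r},\dots,T_r)$, each with $T_0=C(A)$, such that the following hold.

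- (a) If $\Pi$ contains the patterns of $A$, then every $T_j$ is contained in $\Omega(\Pi)$.
- (b) In each sequence, any window of $r+1$ consecutive terms is carried term by term onto any other such window by a single rescaling.
- (c) Suppose that $i\notin D(A)$, that $\operatorname{dep}(u)>L$, and that $C(A)$ occupies $(i,u)$. Then, in one of the sequences, no $T_j$ with $j\ne0$ occupies $(i,u)$.
- (d) The dataset $C(A)$ and the terms of all the sequences together occupy at most $L$ cells in each coordinate.

*Proof* **Clusters.** For each $i$, sort the distinct integers in $\{0,N\}\cup\{a_i:(a,y)\in A\}$. Over all coordinates there are at most $m^2$ consecutive differences. Hence there is $\lambda\in\{1,\Gamma,\dots,\Gamma^{m^2}\}$ such that no difference lies in $(\lambda,\Gamma\lambda]$.

A *cluster* is a maximal run of values in one coordinate whose consecutive differences are at most $\lambda$. A cluster has width at most $m\lambda$. Distinct clusters in the same coordinate are more than $\Gamma\lambda$ apart. Since $\lambda<B$, each cluster is entirely low or entirely high. Call a cluster *inner* if it contains neither $0$ nor $N$. There are at most $m^2$ inner clusters, and every listed value of depth greater than $L$ belongs to one.

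For an inner cluster $c$ in coordinate $i$, let $e_c\in\{0,1\}^A$ indicate the sites with $a_i\in c$. Call $c$ *rigid* if $e_c$ is not in the span of the vectors of the other inner clusters. The vectors of rigid clusters are linearly independent, so there are at most $|A|$ of them. Let $D(A)$ be the set of coordinates that contain a rigid cluster.

**Targets.** We build one sequence for each inner cluster $c_0$ that is not rigid. Choose integers $v_c$, indexed by the inner clusters, with
$$\sum_c v_ce_c=0,\qquad v_{c_0}\ne0,\qquad |v_c|\le V.\tag{9}$$
A cluster *moves* if $v_c\ne0$. Put $w=(m+2)\lambda\le L$, and let $d_c$ be the smallest depth in $c$. For a moving cluster and a sign $s=\pm1$, let the target $u_c^s$ be the integer on the same side as $c$ whose distance from the corresponding endpoint, $0$ or $N$, is
$$d_c-1+s\,v_cw.\tag{10}$$

Because $w\ge m\lambda+2$, the two targets lie strictly outside $[\min c,\max c]$, one on each side. Their distance from $c$ is at most $1+Vw\le\Gamma\lambda/3$. Consequently (10) is positive. Moreover, the integer intervals spanned by distinct clusters of a coordinate, together with their targets, are disjoint.

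Consider a site $(a,y)\in A$ that meets $f\ge1$ moving clusters. Replace each of these $f$ coordinates by its target of sign $s$, and call the result $a'$. By (9) and (10),
$$t(a')\le t(a)-f+sw\sum_c v_ce_c(a,y)=t(a)-f.\tag{11}$$
The same sum shows that each distance (10) is at most $B$. Thus $(a',y)$ is a site with the same pattern and smaller total depth. This holds for both signs.

**Copies.** Let $\varphi_0$ be the identity. For $j\in[r]$ and $s=\pm1$, define $\varphi_{sj}$ on the coordinate values of $C(A)$ as follows. It fixes the values whose integer part belongs to a cluster that does not move. For a value $z$ whose integer part belongs to a moving cluster $c$, set
$$\varphi_{sj}(z)=u_c^s+\frac{hw+z-\min c}{R},\qquad
h=\begin{cases}j-1&\text{if }u_c^s>\max c,\\ r-j&\text{if }u_c^s<\min c.\end{cases}\tag{12}$$
Let $T_j=\varphi_j(C(A))$ for $-r\le j\le r$.

Since $0\le z-\min c<w$, the fraction in (12) lies in $[0,rw/R)\subseteq[0,\frac12)$. Formula (12) multiplies the grid denominator by $R$. By (11), the cloud of the new site has a grid that is at least $R$ times finer and contains the old grid. Points with no moving coordinate are unchanged. This proves (a).

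For each moving cluster, the images under $\varphi_{-r},\dots,\varphi_r$ lie in disjoint intervals that are ordered monotonically in the index. Each map is increasing on the cluster, and the images of different clusters do not interleave. Hence, for two windows whose indices differ by $l$, the map $\varphi_j(z)\mapsto\varphi_{j+l}(z)$ is well defined and increasing in every coordinate. This proves (b).

In (c), the value $u$ belongs to an inner cluster that is not rigid. In the sequence built for that cluster, every $T_j$ with $j\ne0$ leaves its cells empty. Finally, each sequence adds at most $2m$ target cells per coordinate, and $m+2m^3\le L$. This proves (d). ∎

Let $\mathcal T(A)$ consist of $C(A)$ and all terms of these sequences. Then $|\mathcal T(A)|\le2rm^2+1$.

**Lemma 3** Let $\Omega=\Omega(\Pi)$ be admissible, and let $A$ be the random set of sites whose clouds meet $\mathcal K(\Omega)$. With probability at least $1-\varepsilon$, either $|\mathcal K(\Omega)|\ge m$ or the following holds. For every $i\notin D(A)$ and every $u$ with $\operatorname{dep}(u)>L$, some $T\in\mathcal T(A)$ satisfies $\mathcal M(T)=\mathcal M(\Omega)$ and does not occupy $(i,u)$.

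*Proof* First fix a set of fewer than $m$ sites with patterns in $\Pi$, and fix one of its sequences. By Lemma 2(a), all unions of its terms are admissible. For $l=0,\dots,r$, put $U_l=T_{-l}\cup\dots\cup T_{r-l}$ and define two events:

- $H_l$: among $j\in\{-l,\dots,r-l\}$, the equality $\mathcal M(T_j)=\mathcal M(U_l)$ holds exactly for $j=0$;
- $H'_l$: among $j\in\{0,\dots,r\}$, the equality $\mathcal M(T_j)=\mathcal M(U_0)$ holds exactly for $j=l$.

Lemmas 1 and 2(b) give $\mathbb P(H_l)\le\mathbb P(H'_l)+\eta$. The events $H'_l$ are disjoint, so
$$\mathbb P\Big(\bigcap_{l=0}^rH_l\Big)\le\frac1{r+1}+\eta\le\frac2r.\tag{13}$$
There are at most $Jm^2$ sequences in all. With probability at least $1-\varepsilon$, the intersection in (13) occurs for none of them. Assume this, and assume $|\mathcal K(\Omega)|<m$.

For the random set $A$ we have $\mathcal K(\Omega)\subseteq C(A)\subseteq\Omega$, and so $\mathcal M(C(A))=\mathcal M(\Omega)$. If $C(A)$ does not occupy $(i,u)$, take $T=C(A)$. Otherwise use the sequence from Lemma 2(c). Stability gives $\mathcal M(U_l)=\mathcal M(T_0)=\mathcal M(\Omega)$ for every $l$. Since some $H_l$ fails, there is $j\ne0$ with $\mathcal M(T_j)=\mathcal M(\Omega)$. Take $T=T_j$. ∎

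### A.4 Conclusion of the proof

Take $q=2$ and $\eta=1/r$. Let $S=\Omega(\Pi)$, where $\Pi$ contains only the pattern with no high coordinate. The point $x^\star=(L+1)\mathbf 1$ belongs to $S$, because $m(L+1)\le B$.

Work on the event of Lemma 3. If $|\mathcal K(S)|\ge m$, the inequality in (3) is trivial. Otherwise, let $i\notin D(A)$. Since $\mathcal M(T)\subseteq T$ for every $T$, Lemma 3 shows that $\mathcal M(S)$ occupies no cell $(i,u)$ of depth greater than $L$. All coordinates in $S$ are low, so every member of $\mathcal M(S)$ has $i$-th score below $L+1=x_i^\star$. Therefore
$$b(x^\star,\mathcal M(S))\ge m-|D(A)|\ge m-|\mathcal K(S)|.\qquad∎$$

## B Proof of Theorem 3

We may assume $k(2k+1)<m$. We use the construction of Appendix A with labels $\pm1$ and the parameters
$$Q=mN+2,\qquad \nu=\big\lceil3JQ^3(2rm^2+1)/\varepsilon\big\rceil,\qquad q=2\nu Q,\qquad\eta=\min\{1/r,1/\nu\}.$$

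Call a coordinate of a site *contrary* if it is low and the label is $+1$, or if it is high and the label is $-1$. We use the same word for the points of its cloud. For $\sigma\in[m]$, let $\Omega_\sigma$ be the union of the clouds of the sites that have at most $k$ contrary coordinates, none of them equal to $\sigma$. A stump on coordinate $\sigma$ labels $\Omega_\sigma$ correctly, so $\Omega_\sigma$ is admissible.

We first show that a classifier produced from a small support set can be correct on few of these $m$ datasets. We then show that stability forces many of them to receive the same classifier.

### B.1 Averages along chains

For $z\in\mathbb R^m$, define the *chain*
$$X(z)=\{z+(l/q)\mathbf 1:\ l=0,\dots,\nu-1\}.$$
Write $\bar g(z)$ for the average of a classifier $g$ over $X(z)$. Two chains in $G^m$ are *adjacent over* a dataset $T$ if one lies strictly above the other in every coordinate and, in each coordinate, the closed interval spanned by the two chains contains no value of $T$.

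**Lemma 4** Let $T$ be a fixed admissible dataset with coordinates in $G$, and let $g=\mathcal M(T)$. If $X(z)$ and $X(z')$ are adjacent over $T$, then
$$\mathbb P\{|\bar g(z)-\bar g(z')|\ge2/Q\}\le3Q^2/\nu.$$

*Proof* List the $2\nu$ points in increasing order, and let $\xi_1,\dots,\xi_{2\nu}$ be their labels under $g$. Any two of the points are carried to the first two by a rescaling that fixes $T$. With $\gamma=\mathbb E\,\xi_1\xi_2$, Lemma 1 gives $|\mathbb E\,\xi_l\xi_{l'}-\gamma|\le2\eta$ for $l\ne l'$.

Let $s_l=1$ for $l\le\nu$ and $s_l=-1$ otherwise. Then $\sum_{l\ne l'}s_ls_{l'}=-2\nu$, and
$$\mathbb E\Big(\sum_ls_l\xi_l\Big)^2\le2\nu-2\nu\gamma+8\eta\nu^2\le12\nu.$$
Divide by $\nu^2$ and apply Markov's inequality. ∎

### B.2 A classifier serves few datasets

Fix a set $A$ of at most $k$ sites. By Lemma 2(d), each coordinate $i$ has a low integer $\ell_i$ and a high integer $h_i$, both of depth between $L+1$ and $2L+1$, whose cells are not occupied by any member of $\mathcal T(A)$. Define
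$$a_i^+=h_i,\qquad a_i^-=\begin{cases}h_i&\text{if }i\in D(A),\\ \ell_i&\text{if }i\notin D(A).\end{cases}$$
Both vectors satisfy (7). The site $(a^+,+1)$ has no contrary coordinate, and the contrary coordinates of $(a^-,-1)$ are exactly those in $D(A)$. Since $|D(A)|\le k$,
$$\big(X(a^+)\times\{+1\}\big)\cup\big(X(a^-)\times\{-1\}\big)\subseteq\Omega_\tau\qquad\text{for all }\tau\notin D(A).\tag{14}$$

Fix a path of integer vectors $a^0=a^-,a^1,\dots,a^P=a^+$ in which each step increases one coordinate outside $D(A)$ by one. Then $P\le mN$. Put
$$z^p=a^p+\big(\tfrac12+p\nu/q\big)\mathbf 1,\qquad p=0,\dots,P.$$
All coordinates of the chains $X(z^p)$ have fractional part in $[\frac12,1)$, where no cloud has a value. Consider the list
$$a^-,\ z^0,\ z^1,\ \dots,\ z^P,\ a^+,\tag{15}$$
which has at most $Q$ consecutive pairs.

The chains of the first pair are adjacent over $C(A)$, by the choice of $\ell_i$ and $h_i$. The same is true of the last pair. Suppose that the step from $a^p$ to $a^{p+1}$ raises coordinate $i$ to $u$. Then $i\notin D(A)$ and $\operatorname{dep}(u)>L$. The chains $X(z^p)$ and $X(z^{p+1})$ are adjacent over every $T\in\mathcal T(A)$ that does not occupy $(i,u)$.

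Now fix $\sigma$. Apply Lemma 4 to every set $A$ of at most $k$ sites of $\Omega_\sigma$, every consecutive pair in its list (15), and every $T\in\mathcal T(A)$ over which that pair is adjacent. There are at most $JQ(2rm^2+1)$ choices. By the definition of $\nu$, with probability at least $1-\varepsilon$ all the corresponding differences are smaller than $2/Q$. Let $E_\sigma$ be the intersection of this event with the event of Lemma 3 for $\Omega_\sigma$. Then $\mathbb P(E_\sigma)\ge1-2\varepsilon$.

Suppose that $E_\sigma$ occurs and $|\mathcal K(\Omega_\sigma)|\le k$. Write $g_\sigma=\mathcal M(\Omega_\sigma)$, and let $A$ be the set of sites of its support set. By Lemma 3, every consecutive pair in (15) is adjacent over some $T\in\mathcal T(A)$ with $\mathcal M(T)=g_\sigma$. Summing the differences gives
$$|\bar g_\sigma(a^+)-\bar g_\sigma(a^-)|<2.$$
Thus $g_\sigma$ cannot equal $+1$ on all of $X(a^+)$ and $-1$ on all of $X(a^-)$. By (14), it errs on $\Omega_\tau$ for every $\tau\notin D(A)$. Consequently,
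$$g_\sigma\text{ labels }\Omega_\tau\text{ correctly for at most }k\text{ indices }\tau.\tag{16}$$

### B.3 Comparing the datasets

Fix the seed. Call $\sigma$ *good* if $E_\sigma$ occurs, $|\mathcal K(\Omega_\sigma)|\le k$, and the scheme succeeds on $\Omega_\sigma$. Let $m'$ be the number of good indices, and suppose $m'\ge1$.

By (16), a good $\sigma$ shares its classifier with at most $k-1$ other good indices. Write $\sigma\to\tau$ if coordinate $\tau$ is contrary for some point of $\mathcal K(\Omega_\sigma)$. A good $\sigma$ has at most $k^2$ such indices $\tau$.

If neither $\sigma\to\tau$ nor $\tau\to\sigma$, then both support sets lie in $\Omega_\sigma\cap\Omega_\tau$. Stability then gives
$$g_\sigma=\mathcal M(\Omega_\sigma\cap\Omega_\tau)=g_\tau.$$
Counting ordered pairs of distinct good indices, we obtain
$$m'(m'-1)\le m'(k-1)+2m'k^2.$$
Hence $m'\le k(2k+1)$ for every seed.

Taking expectations, some $\sigma$ is good with probability at most $k(2k+1)/m$. For $S=\Omega_\sigma$, the probability in (5) is therefore at most $k(2k+1)/m+2\varepsilon$. Running the argument with $\varepsilon/2$ completes the proof. ∎

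## C Proofs of the corollaries and propositions

### C.1 Proof of Corollary 1

Let $k=m-\lfloor\alpha m\rfloor$. On the dataset of Theorem 2, the event in (3) and the success of the scheme hold together with probability at least $p-\varepsilon$. When both hold, $|\mathcal K(S)|\ge k$. Letting $\varepsilon\to0$ gives the lower bound $pk$.

For the upper bound, use the rule of Section 3.1 with probability $p$. Otherwise return the empty shortlist with empty support set. ∎

### C.2 Proof of Corollary 2

Let $k\ge0$ be the largest integer with $k(2k+1)\le pm/2$. Then
$$3(k+1)^2\ge(k+1)(2k+3)>pm/2.$$
On the dataset of Theorem 3, $\mathbb P\{|\mathcal K(S)|\ge k+1\}\ge p/2-\varepsilon$. Letting $\varepsilon\to0$, the complexity is at least $(p/2)\sqrt{pm/6}\ge p^{3/2}\sqrt m/5$. The second inequality in the corollary follows from (4). ∎

### C.3 Proof of Proposition 1

Write $\mu(T)=(\mathcal K(T),\mathcal M(T))$ and argue by induction on the dataset size. Let $S$ be admissible with $n\ge3k+1$ points. Partition its points $z$ into classes according to the value of $\mu(S\setminus\{z\})$. For a class $C$, let $\mu_C$ be this value and let $K_C$ be its support set.

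Say that $C$ *covers* $C'$ if $C'\subseteq K_C$. Of any two distinct classes, one covers the other. Otherwise we could choose $z\in C\setminus K_{C'}$ and $z'\in C'\setminus K_C$, and strong stability would give
$$\mu_C=\mu(S\setminus\{z,z'\})=\mu_{C'}.$$

If every class were covered by another, all classes would have at most $k$ points. Then
$$n^2\le\sum_C|C|^2+2\sum_C|C|\,|K_C|\le3kn,$$
which is false. Hence some class $C$ is covered by no other, and so it covers all the others.

Set $\mu(S)=\mu_C$. Every point outside $K_C$ belongs to $C$. Thus any $T$ with $K_C\subseteq T\subsetneq S$ is contained in $S\setminus\{z\}$ for some $z\in C$, and $\mu(T)=\mu_C$ by induction. ∎

### C.4 Proof of Corollary 3

For part 1, extend the scheme by Proposition 1 and apply Theorem 2 with $\varepsilon<1$. The scheme is deterministic, so the event in (3) holds. The dataset $\mathcal K(S)\cup\{x^\star\}$ has at most $k+1$ points and receives the same shortlist as $S$.

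For part 2, suppose the claim is false. Add the misclassified points to the support set, and correct the classifier at those points. The resulting scheme satisfies Assumption 2, retains at most $k$ points, and succeeds on all admissible datasets with at most $3k$ points. Extend it by Proposition 1.

For any admissible $S$ and any $z\in S$, the dataset $\mathcal K(S)\cup\{z\}$ has at most $3k$ points and receives the same classifier as $S$. So the extension classifies $z$ correctly, and hence always succeeds. Theorem 3 then gives $m\le k(2k+1)$, a contradiction. ∎

### C.5 Proof of Proposition 2

In both schemes, the seed supplies an independent unit exponential variable for each draw and each possible data point. A weighted draw selects the eligible point that minimizes the ratio of its variable to its weight, with ties broken by a fixed order. It therefore selects a point with probability proportional to its weight.

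The weight and eligibility of a point will depend only on that point and on earlier draws. Deleting points that are never drawn then leaves the whole run unchanged. Taking $\mathcal K(S)$ to be the set of drawn points gives Assumption 2.

For part 1, start with $W=\emptyset$. Call $x\in S$ a challenger if $b(x,W)>\alpha m$. While challengers remain, draw $s=\lceil2/\alpha\rceil$ of them uniformly and independently, and add them to $W$. The procedure terminates, since a drawn point is no longer a challenger.

On any one criterion, a further uniform challenger strictly beats all $s$ draws with probability at most $1/(s+1)$. By Markov's inequality, it remains a challenger with probability at most $1/(\alpha(s+1))\le1/2$. The expected number of rounds is therefore at most
$$\sum_{t\ge0}\min\{1,|S|2^{-t}\}\le\log|S|+3.$$

For part 2, we use the following consequence of [3]. There is an absolute integer $c$ such that, for any distribution labeled by a member of the class, any rule that returns a member consistent with $cd$ independent examples has expected error at most $1/4$.

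Run $t_0=\lceil6\log(n/\beta)\rceil$ rounds. In each round, give a point weight $2^j$, where $j$ is the number of earlier classifiers that misclassify it. Draw $cd$ points and choose a consistent member of the class by a fixed rule. At the end, return the majority vote.

Each round multiplies the expected total weight by at most $5/4$. A point misclassified by the vote has final weight at least $2^{t_0/2}$. By Markov's inequality, the failure probability is at most
$$n\left(\frac{5}{4\sqrt2}\right)^{t_0}\le\beta.\qquad∎$$
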